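# Noisy Causal Priors Make Exact Structure Learning Tractable, and Local Priors Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Informative priors over directed acyclic graphs (DAGs) are built from knowledge that is partly wrong. We show that such knowledge can change the computational complexity of structure learning, provided that it is causal rather than local. Suppose that the true DAG on $N$ nodes maximises a decomposable score within a super-structure of degree $\Delta$, and that we are told for each pair of nodes whether the first is a direct or indirect cause of the second. If the answers are corrupted independently, at a rate below a threshold that depends only on $\Delta$, we find an exactly optimal DAG in polynomial time with high probability. No assumption on treewidth, faithfulness or score gaps is needed. The same holds if we are given only a prior DAG whose errors follow the local-global energy of Scutari et al. (2026), with a large enough penalty on the Structural Intervention Distance. If the answers concern direct causes instead, the problem remains NP-hard at $\Delta=6$, even when none is wrong and only a fraction $N^{-1/40}$ is missing. Hence, a constant number of noisy sources of causal knowledge is enough, whereas order $\log N$ sources of local knowledge are needed.

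**Keywords:** Directed Acyclic Graphs; Energy-Based Priors; Exact Structure Learning; Structural Intervention Distance; Algorithms with Predictions.

## 1 Introduction

Finding the DAG that maximises a network score is the central computational problem in learning Bayesian networks (BNs). It is NP-hard (Chickering, 1996), even when each node has a bounded number of candidate neighbours (Ordyniak and Szeider, 2013). Most applications therefore rely on greedy search, which may stop at a local optimum.

Many applications also come with prior knowledge. The priors of Castelo and Siebes (2000) and Imoto et al. (2004) encode it one arc at a time. Scutari et al. (2026) argue that this local view misses what matters in a causal model, namely its directed paths. Their local-global energy (LGE) prior measures the distance from a prior DAG with both a local and a causal divergence. In their simulations, it improves the DAGs found by greedy search even when the prior DAG is a randomly perturbed copy of the true one.

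This raises two questions. Can knowledge with a constant fraction of errors make *exact* structure learning tractable? And is there a provable sense in which causal knowledge is worth more than local knowledge? Error-free knowledge of either kind gives a topological order, after which learning is easy. At a constant error rate, however, a linear number of arcs is affected, and trying all corrections takes exponential time.

We answer both questions in the affirmative. Our contributions are an algorithm that computes an optimal DAG from a partly wrong node order (Section 3.1); proofs that it runs in polynomial time when the order is built from noisy causal statements (Section 3.2) or from a prior DAG with LGE errors (Section 3.3); and a proof that almost perfect local knowledge leaves the problem hard (Section 4). Section 2 gives the notation and reviews earlier work, and Section 5 discusses the limitations. All proofs are in the Supplementary Material.

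## 2 Background and Notation

This section defines the learning problem and the divergences we use, and relates our results to the literature.

Let $\mathcal G=(V,A)$ be a DAG with $N$ nodes and parent sets $\Pi_v(\mathcal G)$. Its *reachability set* $R(\mathcal G)$ contains the pairs $(u,v)$, $u\ne v$, joined by a directed path from $u$ to $v$.

A *super-structure* (Perrier et al., 2008) is an undirected graph $H$ on $V$ containing all candidate adjacencies. Its degree is at most $\Delta$, where $2\le\Delta\le N$, and all distances are measured in $H$. Each node $v$ has a list of permitted parent sets, including the empty set, which consist of neighbours of $v$ and have rational *local scores* $f_v(\Pi)$. These lists are the input. A DAG with permitted parent sets is *optimal* if it maximises $\sum_v f_v(\Pi_v(\mathcal G))$. The *true DAG* $\mathcal G_T=(V,A_T)$ has its skeleton in $H$. Both $H$ and $\mathcal G_T$ are fixed before the errors in the prior knowledge are drawn.

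The Structural Hamming Distance $\mathsf{SHD}(\mathcal G',\mathcal G'')$ counts the node pairs that the two DAGs connect differently. The Structural Intervention Distance $\mathsf{SID}(\mathcal G',\mathcal G'')$ counts the pairs $(b,u)$ for which $\Pi_b(\mathcal G')$ is not a valid adjustment set for the effect of $b$ on $u$ in $\mathcal G''$ (Peters and Bühlmann, 2015). We order its arguments as Scutari et al. (2026) do, and use two of its properties.

- **(S1)** The contribution of $b$ depends on $\mathcal G'$ only through $\Pi_b(\mathcal G')$, and vanishes if $\Pi_b(\mathcal G')=\Pi_b(\mathcal G'')$.
- **(S2)** The pair $(b,u)$ is counted if $\mathcal G''$ has a directed path from $u$ to $b$ with no node in $\Pi_b(\mathcal G')$, because this is an open back-door path.

Without prior knowledge, dynamic programming finds an optimal DAG in time $2^N$ up to polynomial factors (Ott et al., 2004). Polynomial algorithms are known for tree-like super-structures (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021). Searching over orders is a standard heuristic (Teyssier and Koller, 2005). Grüttemeier et al. (2021) search the neighbourhood of an order exactly, at a cost that is superpolynomial in the total number of changes.

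Knowledge about paths has been used as a prior (Borboudakis and Tsamardinos, 2013) and as a constraint (Chen et al., 2016), without polynomial-time guarantees. Other work uses advice to reduce the number of interventions (Choo et al., 2023), learns how far to trust a prior (Shan and Zhou, 2026), or speeds up constraint-based learning with background knowledge (Schubert et al., 2026). In combinatorial optimisation, noisy copies of an optimum are known to improve approximation ratios (Cohen-Addad et al., 2024). Braverman and Mossel (2008) compute a maximum likelihood total order from noisy comparisons, but do not optimise a separate objective. We know of no earlier result in which prior knowledge with a constant error rate makes exact structure learning polynomial.

We borrow three ideas. Comparing two solutions on each connected cluster of their differences comes from the analysis of minimum-weight decoding (Kovalev and Pryadko, 2013; Gottesman, 2014). Following a penalised optimum through its breakpoints is familiar from regularisation paths (Efron et al., 2004). Hiding a bit as the parity of many shares comes from leakage-resilient circuits (Ishai et al., 2003).

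## 3 Proposal: Path Search from a Prior Order

We first give the algorithm and bound its cost in terms of how the errors in a prior order cluster. We then obtain suitable orders from two forms of causal knowledge, and finally relax the assumption that $\mathcal G_T$ is optimal.

### 3.1 Following the Decay

A *ranking* is a vector $r\in\mathbb R^V$. The best score compatible with it is

$$F(r)=\sum_{v\in V}\max\{f_v(\Pi): r_u<r_v\text{ for all }u\in\Pi\},$$

and maximising $F$ is equivalent to finding an optimal DAG. We say that $r$ is *correct for $\mathcal G$ outside $B$* if $r_u<r_v$ for all $(u,v)\in R(\mathcal G)$ with $u,v\notin B$.

A *prior order* $r^0$ is a ranking with values $1,\dots,N$. Let $M(r)=\{v:r_v\ne r^0_v\}$ be the set of moved nodes, and let $d(r)=|M(r)|$. The maximisers of

$$F(r)-\beta\,d(r),\qquad \beta>0, \tag{1}$$

correspond to maximum a posteriori (MAP) orders under an energy prior with decay $\beta$. For large $\beta$, the maximiser is $r^0$. For small $\beta$, every maximiser gives an optimal DAG.

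Let $H^2$ join the nodes at distance one or two. A *cluster* is a set of nodes that is connected in $H^2$, and *components* are always taken in $H^2$. A *$k$-move* chooses a cluster $S$ of at most $k$ nodes and a subset $S_1\subseteq S$. It returns the nodes of $S\setminus S_1$ to their prior ranks, and gives the nodes of $S_1$ ranks different from their prior ones, chosen to maximise $F$.

> **Path search.** Start from $r=r^0$. While some $k$-move increases both $F$ and $d$, apply one that maximises the increase in $F$ divided by the increase in $d$. Return a DAG attaining $F(r)$.

Let $\kappa(B)$ be the largest size of a cluster with at least a third of its nodes in $B$, with $\kappa(\emptyset)=0$.

**Theorem 3.1.** *Path search runs in time $\Delta^{6k}$ times a fixed polynomial in the input size. If $r^0$ is correct for some optimal DAG outside $B$, and $k\ge\kappa(B)$, it returns an optimal DAG.*

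*Proof.* See Appendix A.

The algorithm does not know $B$, and the nodes in $B$ may be arbitrarily far from their correct positions. The selection rule is what makes it work. It keeps the current ranking a *global* maximiser of (1) as the decay decreases, and any two such maximisers differ only on small clusters.

The cost depends on the largest cluster of errors rather than on their number. Let $L=\lceil\log N/\log\Delta\rceil$, so that $N\le\Delta^L\le N^2$. We call $B$ *scattered* if every cluster $K$ with $|K|>L$ has $|K\cap B|<|K|/6$. A scattered set can contain a constant fraction of the nodes. Yet it has $\kappa(B)\le L$, and path search with $k=L$ runs in polynomial time.

### 3.2 Noisy Causal Knowledge

For every ordered pair $u\ne v$, suppose we receive an answer $Y_{uv}\in\{0,1\}$ to the question "is $(u,v)\in R(\mathcal G_T)$?". We call the answers *$\epsilon$-corrupted* if each pair is *unreliable* independently with probability at most $\epsilon$, and all other pairs are answered correctly. The unreliable pairs are not marked, and an adversary may choose their answers.

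**Theorem 3.2.** *There are an absolute constant $C$ and a polynomial-time algorithm with the following property. Given $H$ and $\epsilon$-corrupted causal answers with $\epsilon\le\Delta^{-C}$, it returns, with probability at least $1-3N^{-2}$, a prior order that is correct for $\mathcal G_T$ outside a scattered set. On this event, path search with $k=L$ returns an optimal DAG in polynomial time, for every score under which $\mathcal G_T$ is optimal.*

*Proof.* See Appendix B.

Each node may have about $\epsilon N$ false ancestors and only a few true ones, so sorting by the number of reported ancestors does not work. We use transitivity instead. A relation that has many consequences can be checked against many other answers, and these lie along paths of $H$. The mistakes that survive such checks have only nearby consequences.

### 3.3 Errors in a Prior DAG

Now suppose that we are given only a prior DAG $\mathcal G_0$, and let $r^0$ be a topological order of it, chosen by any fixed rule. The quality of this order is controlled by SID.

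**Lemma 3.3.** *Let $r$ have distinct values and increase along the arcs of $\mathcal G'$. For any DAG $\mathcal G''$, let*

$$B(r,\mathcal G'')=\{u: r_v<r_u\text{ for some }(u,v)\in R(\mathcal G'')\}.$$

*Then $r$ is correct for $\mathcal G''$ outside this set, and $|B(r,\mathcal G'')|\le\mathsf{SID}(\mathcal G',\mathcal G'')$.*

*Proof.* See Appendix C.

In particular, if $\mathsf{SID}(\mathcal G_0,\mathcal G^*)\le s$ for some optimal $\mathcal G^*$, then path search with $k=3s$ is exact. Learning is thus fixed-parameter tractable in $\Delta$ and the SID of the prior DAG.

Random errors can be far more numerous. Let them follow the LGE distribution centred at the true DAG,

$$\mathrm P(\mathcal G_0)\propto\exp\{-h\,\mathsf{SHD}(\mathcal G_0,\mathcal G_T)-g\,\mathsf{SID}(\mathcal G_0,\mathcal G_T)\}. \tag{2}$$

In terms of the decay and weight of Scutari et al. (2026), $h=\beta w/|A_T|$ and $g=\beta(1-w)/\{N(N-1)\}$. We take the support of (2) to be either all the DAGs with skeleton in $H$, or all the subgraphs of $\mathcal G_T$. We call the latter the *omission-only* case.

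**Theorem 3.4.** *In either case, let $h\ge0$ and $g\ge10\Delta^2$. With probability at least $1-N^{-2}$, $r^0$ is correct for $\mathcal G_T$ outside a scattered set. On this event, path search with $k=L$ returns an optimal DAG in polynomial time, for every score under which $\mathcal G_T$ is optimal.*

*Proof.* See Appendix C.

In finite samples, $\mathcal G_T$ need not be exactly optimal. The cost then grows with its causal divergence from an optimum.

**Corollary 3.5.** *On the event of Theorem 3.2 or 3.4, suppose that $\mathsf{SID}(\mathcal G_T,\mathcal G^*)\le s$ for some optimal $\mathcal G^*$. Then path search with $k=\max\{L,6s\}$ returns an optimal DAG in time $\Delta^{36s}$ times a fixed polynomial.*

*Proof.* See Appendix C.

## 4 The Limits of Local Knowledge

We now replace the question in Section 3.2 with "is $u\to v$ an arc of $\mathcal G_T$?", and make the errors as benign as possible. The answers are *$\epsilon$-erased* if each is independently replaced by "unknown" with probability $\epsilon$, and all the others are correct. We take all noise rates to be rational and computable from $N$ in polynomial time.

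**Theorem 4.1.** *Consider a randomised algorithm that receives the local scores, a super-structure of degree at most $6$ and $\epsilon$-erased local answers. Suppose that, whenever $\mathcal G_T$ is optimal, it returns some optimal DAG with probability at least $1/2$.*

1. *If $\epsilon\ge N^{-1/40}$ and the algorithm runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*
2. *If $\epsilon>0$ is constant and the algorithm runs in time $2^{o(N)}$, then the randomised exponential time hypothesis is false.*

*Proof.* See Appendix D.

Two consequences make the contrast with Section 3 precise.

**Corollary 4.2.** *Fix $\Delta\ge6$, and assume that $\mathrm{NP}\ne\mathrm{RP}$ and that $\mathcal G_T$ is optimal.*

1. *Suppose that several sources answer every question, independently and correctly with probability $1/2+\gamma$, for a fixed $\gamma\in(0,1/2)$. The number of sources needed for exact learning in polynomial time is $O(1)$ for causal questions and $\Theta(\log N)$ for local questions.*
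2. *Draw $\mathcal G_0$ from the omission-only case of (2) with any fixed $h\ge0$. Exact learning is possible in polynomial time if $g\ge10\Delta^2$, and is not if $g=0$.*

*Proof.* See Appendix D.

With order $\log N$ sources, a majority vote recovers $\mathcal G_T$ without any data. In the worst case, and up to a constant factor, local knowledge therefore removes the hardness only when there is enough of it to make learning unnecessary.

## 5 Discussion and Conclusions

Our results give a computational reason to prefer causal to local prior knowledge. At bounded degree, a noisy copy of an optimum is enough to resolve all the short-range interactions in the score. Acyclicity is the remaining obstacle. A few missing arcs can hide where a long path ends, whereas causal statements report it directly.

They also bear on how LGE is formulated. The divergence that helps computation is $\mathsf{SID}(\mathcal G_0,\mathcal G_T)$. Used as a prior, LGE penalises $\mathsf{SID}(\mathcal G_T,\mathcal G_0)$, which is zero for all the hard prior DAGs of Corollary 4.2. Furthermore, Theorem 3.4 needs a constant penalty for each wrong effect, which is much larger than the calibration of Scutari et al. (2026) gives.

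Path search is not specific to DAGs. Its analysis uses only that $F$ is a sum of terms with small scopes. With moves enumerated by brute force, it also solves exactly any weighted constraint satisfaction problem of bounded degree, arity and alphabet, given an optimum corrupted independently at a small constant rate.

There are several limitations. Our proof gives $C$ of order $10^3$, so it establishes a constant threshold but not a practical one, and we have not tested path search empirically. The threshold worsens with the maximum degree, which is restrictive for networks with hubs. The algorithm does not certify that its output is optimal. Theorem 4.1 uses general score tables with many optima, and we do not claim it for a specific likelihood or for unique optima. Finally, our results concern optimisation, and leave open the question about posterior sampling raised by Scutari et al. (2026).

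# Supplementary Material

A depth-first traversal of a spanning tree encodes a cluster of size $k$ as a walk of $2(k-1)$ steps in $H^2$, which has degree at most $\Delta^2$. Hence, there are at most $N\Delta^{4k}$ such clusters, and they can be listed by listing the walks. We will use the resulting union bound

$$\sum_{k>L}N\Delta^{4k}\cdot\Delta^{-7k}\le N\Delta^{-3L}\le N^{-2}. \tag{3}$$

## Appendix A: Proofs from Section 3.1

**Lemma A.1.** *If $r^0$ is correct for $\mathcal G$ outside $B$, there is a ranking with distinct values that agrees with $r^0$ outside $B$ and increases along the arcs of $\mathcal G$.*

*Proof.* Rank the nodes of $B$ one at a time, keeping the ranked nodes consistent with $R(\mathcal G)$. By transitivity, every ranked ancestor of the next node has a smaller rank than every ranked descendant. We can thus choose an unused value between them. ∎

For rankings $r,r'$, write $r[K\leftarrow r']$ for the ranking that equals $r'$ on $K$ and $r$ elsewhere.

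**Lemma A.2.** *Let $r$ and $r'$ agree outside $U$, and let $K$ be a component of $U$. Then*

$$F(r[K\leftarrow r'])+F(r'[K\leftarrow r])=F(r)+F(r'),$$

*and the same identity holds for $d$.*

*Proof.* The term of $F$ for $v$ depends only on the ranks of $v$ and its neighbours. These nodes are pairwise adjacent in $H^2$, so they cannot meet both $K$ and $U\setminus K$. On them, the two new rankings coincide with $r$ and $r'$ in some order. Summing over $v$ gives the identity. Each term of $d$ depends on a single node, so the same argument applies. ∎

Let $\mathcal M(\beta)$ be the set of maximisers of (1). It is not empty, because $F$ and $d$ take finitely many values.

**Lemma A.3.** *Suppose that $r^0$ is correct for an optimal DAG outside $B$. If $\beta,\beta'>0$, $r\in\mathcal M(\beta)$ and $r'\in\mathcal M(\beta')$, then every component of $\{v:r_v\ne r'_v\}$ has at most $\kappa(B)$ nodes.*

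*Proof.* Lemma A.1 gives a maximiser $r^*$ of $F$ with $M(r^*)\subseteq B$. Let $K$ be a component of $U=B\cup M(r)\cup M(r')$.

Since $F(r^*[K\leftarrow r])\le F(r^*)$, Lemma A.2 gives $F(r[K\leftarrow r^*])\ge F(r)$. As $r$ maximises (1) and $\beta>0$, it follows that $d(r[K\leftarrow r^*])\ge d(r)$. Therefore,

$$|M(r)\cap K|\le|M(r^*)\cap K|\le|B\cap K|.$$

The same holds for $r'$. Hence, $|K|\le3|B\cap K|$, and so $|K|\le\kappa(B)$. Every component of the set where $r$ and $r'$ differ lies in some such $K$. ∎

*Proof of Theorem 3.1.*

*Correctness.* We show that the current ranking $r$ always belongs to $\mathcal M(\beta)$ for some $\beta>0$, and that the search does not stop while $F(r)<\max F$. Initially, $r^0\in\mathcal M(\beta)$ for large $\beta$.

Let $r\in\mathcal M(\beta)$ with $F(r)<\max F$, and define

$$\beta'=\max\left\{\frac{F(r')-F(r)}{d(r')-d(r)}:\ r'\in\mathbb R^V,\ d(r')>d(r)\right\}.$$

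Every ranking with a larger $F$ than $r$ has a larger $d$, so $\beta'>0$. Also, $\beta'\le\beta$ because $r\in\mathcal M(\beta)$.

We claim that $r\in\mathcal M(\beta')$. For the rankings with $d(r')>d(r)$, the required inequality is the definition of $\beta'$. For the others,

$$F(r')-F(r)\le\beta\{d(r')-d(r)\}\le\beta'\{d(r')-d(r)\}.$$

It follows that every ranking attaining the ratio $\beta'$ also belongs to $\mathcal M(\beta')$.

Take such a ranking $r'$, and a component $K$ of the set where it differs from $r$. By Lemma A.2, the values of $F-\beta'd$ at $r[K\leftarrow r']$ and $r'[K\leftarrow r]$ add up to twice the maximum, so both are maximisers. The increments $d(r[K\leftarrow r'])-d(r)$ add up over the components to $d(r')-d(r)>0$. For some $K$ the increment is thus positive, and $r[K\leftarrow r']$ attains the ratio $\beta'$.

By Lemma A.3, $|K|\le k$. The $k$-move with $S=K$ and $S_1=K\cap M(r')$ has the same $d$ as $r[K\leftarrow r']$ and at least the same $F$. Hence, the best ratio among the $k$-moves is exactly $\beta'$. The search makes a move, and lands in $\mathcal M(\beta')$.

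*Running time.* Each move increases $d$, so there are at most $N$ moves. Up to polynomial factors, there are $\Delta^{4k}2^k$ choices of $(S,S_1)$ for each.

Breaking ties never decreases $F$, so moved nodes can always be given distinct non-integer ranks. The best ranks for $S_1$ are then found by dynamic programming. A state $(j,T)$ records that the first $j$ nodes outside $S_1$, in rank order, and the nodes in $T\subseteq S_1$ have been placed. Placing the next node gains its best local score among the parent sets already placed. There are at most $(N+1)2^k$ states, and $\Delta^{4k}4^k\le\Delta^{6k}$.

After each move, we respace the ranks of the moved nodes, preserving their order relative to each other and to $1,\dots,N$. This changes neither $F$ nor $d$, and keeps each rank to $O(\log N)$ bits. ∎

## Appendix B: Proofs from Section 3.2

Write $u\preceq v$ if $u=v$ or $(u,v)\in R(\mathcal G_T)$, and set $Y_{uu}=1$. An *$\ell$-path* is a simple path in $H$ with $\ell$ nodes.

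### B.1 Constructing the Order

For each ordered pair $u\ne v$, define three *evidence sets*, each with a *root*:

$$\begin{aligned}
E_1&=\{z:u\preceq z,\ z\preceq v\}&&\text{with root }u,\\
E_2&=\{z:v\preceq z,\ u\not\preceq z\}&&\text{with root }v,\\
E_3&=\{z:z\preceq u,\ z\not\preceq v\}&&\text{with root }u.
\end{aligned}$$

If $u\preceq v$, then $u,v\in E_1$ and $E_2=E_3=\emptyset$. Otherwise, $E_1=\emptyset$, $v\in E_2$ and $u\in E_3$. Every $z\in E_a$ is joined to the root by a directed path of $\mathcal G_T$, which lies inside $E_a$ by transitivity.

Let $\hat E_a$ be the same sets computed from $Y$. Let $\lambda_a$ be the largest $\ell\le L$ for which some $\ell$-path starting at the root has more than half of its nodes in $\hat E_a$, or $0$ if there is none. With $\delta=\min\{L,\operatorname{dist}(u,v)\}$, we declare

$$u\sqsubset v\quad\text{if and only if}\quad\lambda_1\ge\delta\ \text{ and }\ \lambda_1>\max\{\lambda_2,\lambda_3\}.$$

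At most $\Delta^{\ell-1}\le N$ paths of each length start at a node, so this takes polynomial time.

A *conflict* is a pair with $x\sqsubset y\sqsubset x$, or a triple of distinct nodes with $x\sqsubset y\sqsubset z$ but not $x\sqsubset z$. Greedily choose a maximal family of disjoint conflicts, and let $D$ be its union. On $V\setminus D$, the relation $\sqsubset$ is a strict partial order. Let $r^0$ be a linear extension of it, followed by the nodes of $D$.

### B.2 Wrong Decisions Have Short Range

An $\ell$-path is *row-bad* for $x$ if $(x,z)$ is unreliable for at least $\ell/4$ of its nodes $z$. It is *column-bad* for $x$ if the same holds for $(z,x)$.

Let $\rho_x^{\rm row}$ be the largest $\ell\le L$ for which some $\ell$-path starting within distance $\ell$ of $x$ is row-bad for $x$, or $0$ if there is none. Define $\rho_x^{\rm col}$ likewise, and let $\rho_x$ be the larger of the two. Let $\mathcal E$ be the event that no $L$-path, wherever it starts, is row-bad or column-bad for any node.

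**Lemma B.1.** *On $\mathcal E$, suppose that the decision on $(u,v)$ is wrong, and let $\rho=\max\{\rho_u,\rho_v\}$. Then $\operatorname{dist}(u,v)\le\rho$, and every node of each $E_a$ is within distance $\rho$ of its root.*

*Proof.* Call a path from the root of $E_a$ *misleading* if at least half of its nodes lie in the symmetric difference of $E_a$ and $\hat E_a$. Let $t\ge1$ be the largest $\ell\le L$ for which some $E_a$ contains an $\ell$-path starting at its root, and let $P$ be such a path. If $\lambda_a<t$ for this $a$, then $P$ is misleading.

We first find a misleading $\ell$-path with $\max\{t,\delta\}\le\ell\le L$.

- *Suppose that $u\preceq v$ but $u\sqsubset v$ is not declared.* A directed path from $u$ to $v$ shows that $t\ge\delta$. If $\lambda_1<t$, take $P$. Otherwise $\lambda_1\ge t\ge\delta$, so $\lambda_a\ge\lambda_1$ for some $a\in\{2,3\}$. The path attaining $\lambda_a$ is misleading because $E_a=\emptyset$.
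- *Suppose that $u\not\preceq v$ but $u\sqsubset v$ is declared.* The path attaining $\lambda_1\ge\delta$ is misleading because $E_1=\emptyset$, and we take it if $\lambda_1\ge t$. Otherwise $t>\lambda_1>\max\{\lambda_2,\lambda_3\}$, and we take $P$.

Membership of $z$ in $\hat E_a$ depends on two answers, one from the row or column of $u$ and one from that of $v$. A misleading path is therefore row-bad or column-bad for $u$ or for $v$. On $\mathcal E$, this forces $\ell<L$.

Hence, $\operatorname{dist}(u,v)=\delta\le\ell$, so the path starts within distance $\ell$ of both nodes and $\ell\le\rho$. Since $t<L$, every node of $E_a$ is within distance $t-1<\rho$ of its root. ∎

**Lemma B.2.** *On $\mathcal E$, let $c$ be a member of a conflict with the largest $\rho_c$. Then $\rho_c\ge1$, and all the members are within distance $2\rho_c$ of $c$.*

*Proof.* Every conflict involves a wrong decision. Lemma B.1 then gives $\rho_c\ge1$ and settles the case of a pair.

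In a triple with at least two wrong decisions, the corresponding pairs connect the three nodes by steps of length at most $\rho_c$. If exactly one decision is wrong, the third node lies in one of its evidence sets: $z\in E_2$ if the pair is $(x,y)$, $x\in E_3$ if it is $(y,z)$, and $y\in E_1$ if it is $(x,z)$. By Lemma B.1, two such steps again connect the three nodes. ∎

### B.3 The Errors Are Scattered

*Proof of Theorem 3.2.* Take $C=1064$, so that $\epsilon^{1/4}\le\Delta^{-266}$. A given $\ell$-path is row-bad for a given node with probability at most $2^\ell\epsilon^{\ell/4}$, and likewise for columns. Thus, $\mathcal E$ fails with probability at most $2N^2(2\Delta\epsilon^{1/4})^L\le N^{-2}$.

Let $B=D\cup\{x:\rho_x\ge1\}$. On $\mathcal E$, Lemma B.1 shows that all decisions between nodes outside $B$ are right. Hence, $r^0$ is correct for $\mathcal G_T$ outside $B$.

Assign the nodes of each deleted conflict to its member $c$ from Lemma B.2, and every other node of $B$ to itself. A node $x$ receives nodes only if $\rho_x\ge1$. It receives at most three, all within distance $2\rho_x$. Therefore, on $\mathcal E$, every cluster $K$ satisfies

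$$|K\cap B|\le3(X_K^{\rm row}+X_K^{\rm col}),\qquad X_K^{\rm row}=\#\{x:\rho_x^{\rm row}\ge1,\ \operatorname{dist}(x,K)\le2\rho_x^{\rm row}\},$$

with $X_K^{\rm col}$ defined in the same way.

Different rows are independent, so $X_K^{\rm row}$ is a sum of independent indicators. A ball of radius $\ell$ has at most $\Delta^{\ell+1}$ nodes, which gives

$$\mathrm P(\rho_x^{\rm row}=\ell)\le\Delta^{\ell+1}\Delta^{\ell-1}2^\ell\epsilon^{\ell/4}\le(\Delta^3\epsilon^{1/4})^\ell,\qquad \ell\ge1.$$

Consequently,

$$\mathrm E X_K^{\rm row}\le|K|\sum_{\ell\ge1}\Delta^{2\ell+1}(\Delta^3\epsilon^{1/4})^\ell\le2\Delta^6\epsilon^{1/4}|K|.$$

The Chernoff bound $\mathrm P(X\ge a)\le(e\,\mathrm EX/a)^a$ and $72e\le\Delta^8$ now give

$$\mathrm P(X_K^{\rm row}\ge|K|/36)\le(\Delta^{14}\epsilon^{1/4})^{|K|/36}\le\Delta^{-7|K|}.$$

The same holds for columns. By (3), with probability at least $1-3N^{-2}$, $\mathcal E$ holds and both counts are below $|K|/36$ for all clusters with $|K|>L$. Then $B$ is scattered, and Theorem 3.1 applies. ∎

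## Appendix C: Proofs from Section 3.3

*Proof of Lemma 3.3.* Correctness follows from the definition of the set. For $u\in B(r,\mathcal G'')$, follow a directed path of $\mathcal G''$ from $u$ to a node of smaller rank, and stop at the first such node $b(u)$. All earlier nodes on the path have rank at least $r_u>r_{b(u)}$, so none is a parent of $b(u)$ in $\mathcal G'$. By (S2), SID counts the pair $(b(u),u)$. Different nodes $u$ give different pairs. ∎

*Proof of Theorem 3.4.* We use a Peierls argument. Let $B=B(r^0,\mathcal G_T)$. We claim that every fixed $Q\subseteq V$ satisfies

$$\mathrm P(Q\text{ is a union of components of }B)\le\{2^{\Delta(\Delta+1)}e^{-g}\}^{|Q|}\le\Delta^{-48|Q|}. \tag{4}$$

The second inequality follows from $g\ge10\Delta^2$ and $\Delta\ge2$.

For the first, let $Q^+$ consist of $Q$ and its neighbours in $H$. Given $\mathcal G_0$ in the event, form $\mathcal G_0'$ by giving every node of $Q^+$ its true parents.

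*The graph $\mathcal G_0'$ is in the support of (2).* Only acyclicity needs checking. Let $r^*$ be the ranking that Lemma A.1 gives for $\mathcal G_T$, and let $r'=r^0[Q\leftarrow r^*]$.

If $v\in Q^+$, then $v$ and its neighbours are within distance two of $Q$, so those that lie in $B$ also lie in $Q$. Hence, $r'=r^*$ on them. If $v\notin Q^+$, then $r'=r^0$ on $v$ and its neighbours. In both cases, $r'$ increases along all the arcs of $\mathcal G_0'$ into $v$.

*The energy falls by at least $g|Q|$.* A node pair in its true state in $\mathcal G_0$ remains so, and thus SHD does not increase. By (S1), SID loses the contributions of the nodes in $Q^+$ and is otherwise unchanged.

For $u\in Q$, consider the path in the proof of Lemma 3.3. Its nodes before $b(u)$ have the descendant $b(u)$ of smaller rank, so they lie in $B$. They are connected to $u$, so they lie in $Q$. Hence, $b(u)\in Q^+$, and the lost contributions include the $|Q|$ pairs $(b(u),u)$.

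Each $\mathcal G_0'$ arises from at most $2^{\Delta|Q^+|}\le2^{\Delta(\Delta+1)|Q|}$ DAGs. Summing $\mathrm P(\mathcal G_0)\le e^{-g|Q|}\mathrm P(\mathcal G_0')$ over the event proves (4).

If $B$ is not scattered, some cluster $K$ has $|K|>L$ and $|K\cap B|\ge|K|/6$. Adding a node of $B$ adjacent to $K$ in $H^2$ preserves both properties. We may thus assume that $Q=K\cap B$ is a union of components of $B$. For a fixed $K$, (4) bounds the probability of this by $2^{|K|}\Delta^{-8|K|}\le\Delta^{-7|K|}$. The result follows from (3) and Theorem 3.1. ∎

*Proof of Corollary 3.5.* Let $B$ be the scattered set, and let $r^*$ be the ranking that Lemma A.1 gives for $\mathcal G_T$. By Lemma 3.3, $r^*$ is correct for $\mathcal G^*$ outside a set $B'$ of at most $s$ nodes. Hence, $r^0$ is correct for $\mathcal G^*$ outside $B\cup B'$.

A cluster with more than $\max\{L,6s\}$ nodes has less than a sixth of its nodes in each of the two sets. Therefore, $\kappa(B\cup B')\le\max\{L,6s\}$, and Theorem 3.1 applies. ∎

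## Appendix D: Proofs from Section 4

We reduce from the satisfiability of formulas with two or three literals per clause and at most three occurrences of each of $n$ variables. This problem is NP-complete by a linear-size reduction from 3-SAT (Tovey, 1984). By the sparsification lemma (Impagliazzo et al., 2001), the randomised exponential time hypothesis implies that, for some $\eta>0$, it has no randomised algorithm running in time $O(2^{\eta n})$.

*Proof of Theorem 4.1.*

*The scores.* Fix a length $m$, to be chosen below. For each occurrence $o$ of a variable $x$, create *wire nodes* $v(o,t,a)$ with $0\le t\le m$ and $a\in\{0,1\}$. For $1\le t\le m$, let $W(x,t)$ contain the wire nodes at level $t$ of all the occurrences of $x$, and create two *control nodes* $c(x,t,0)$ and $c(x,t,1)$.

Order the occurrences in each clause cyclically. Let $o^-$ be the predecessor of $o$, and let $\varphi(o)$ be the value of its variable that makes the literal $o$ false. Empty parent sets score $0$. The only other permitted sets are the following, and each scores $1$:

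- for $v(o,t,a)$ with $t\ge1$, the sets $\{c(x,t,b),\,v(o,t-1,a\oplus b)\}$ with $b\in\{0,1\}$;
- for $c(x,t,b)$, the set $W(x,t)$;
- for $v(o,0,0)$, the set $\{v(o^-,m,\varphi(o^-))\}$.

The super-structure has degree at most $6$, and $N\le16nm$.

*The optimal DAGs.* Consider the layer formed by $W(x,t)$ and its two controls. If a control scores, no wire node can have it as a parent, as this would create a cycle. In particular, if both controls score, the layer scores only $2<|W(x,t)|+1$.

The layer thus scores at most $|W(x,t)|+1$. Equality requires that all its wire nodes choose the same $b=b_{x,t}$, that $c(x,t,b)$ has no parents, and that $c(x,t,1-b)$ has parents $W(x,t)$.

Let $f_{\max}$ be the sum of these bounds, plus one for each node $v(o,0,0)$. Each vector $\mathbf b=(b_{x,t})$ specifies a directed graph $\mathcal G(\mathbf b)$ of score $f_{\max}$, and every DAG of that score has this form.

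In $\mathcal G(\mathbf b)$, every control is a source or a sink, so it lies on no cycle. The wire starting at $v(o,0,0)$ ends at $v(o,m,y_x)$, where

$$y_x=b_{x,1}\oplus\dots\oplus b_{x,m}.$$

It continues into the next occurrence of the clause exactly when $y_x=\varphi(o)$. The wire starting at $v(o,0,1)$ lies on no cycle. Hence, $\mathcal G(\mathbf b)$ is acyclic if and only if $y$ satisfies the formula. In particular, a DAG of score $f_{\max}$ exists if and only if the formula is satisfiable.

*Simulating the answers.* The bit $b_{x,t}$ affects the local answers for at most $36$ ordered pairs: twelve between wire nodes, twelve from controls and twelve into controls. These sets of pairs are disjoint for different bits.

Draw the erased pairs. Call a bit *hidden* if all its pairs are erased, and call a variable *exposed* if none of its bits is hidden. Let $\mu=n(1-\epsilon^{36})^m$, which bounds the expected number of exposed variables. If more than $4\mu$ are exposed, which has probability at most $1/4$, reject.

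Otherwise, go through all the assignments to the exposed variables. For each, draw $\mathbf b$ uniformly subject to those parities, and run the assumed algorithm, within its time bound, on the erased answers for $\mathcal G(\mathbf b)$. Accept if some run returns a DAG of score $f_{\max}$. An unsatisfiable formula is never accepted.

Suppose that $y$ satisfies the formula. Consider an ideal experiment in which $\mathbf b$ is uniform subject to *all* the parities $y$, and $\mathcal G_T=\mathcal G(\mathbf b)$. This DAG is optimal and independent of the erasures, so the algorithm succeeds with probability at least $1/2$.

Now condition on the erasures. If $x$ has a hidden bit, its other bits are independent and uniform whether or not their parity is prescribed. The run that guesses the exposed part of $y$ therefore receives an input with exactly the ideal distribution. The reduction accepts with probability at least $1/2-1/4$.

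*Choosing the length.* For part 1, take $m=(16n)^{19}$. Then $N\le(16n)^{20}$ and $\epsilon^{36}\ge(16n)^{-18}$, so $4\mu\le4ne^{-16n}<1$. There is at most one run, and it takes polynomial time. Hence, $\mathrm{NP}=\mathrm{RP}$.

For part 2, given $\eta>0$, take a constant $m$ with $4(1-\epsilon^{36})^m\le\eta/2$. Then $N=O(n)$, and the reduction takes time $2^{\eta n/2+o(n)}$, contradicting the hypothesis. ∎

*Proof of Corollary 4.2.* By Hoeffding's inequality, the majority of $t$ sources is wrong with probability at most $e^{-2\gamma^2t}$. For causal questions, Theorem 3.2 applies once $t\ge C\log\Delta/(2\gamma^2)$. For local questions, $t\ge2\log N/\gamma^2$ recovers $\mathcal G_T$ with probability at least $1-N^{-2}$.

Conversely, each answer can be generated as a fair coin with probability $1-2\gamma$, and as the truth otherwise. All $t$ answers to a question are coins with probability $\epsilon=(1-2\gamma)^t$, so the sources can be simulated from $\epsilon$-erased answers. Theorem 4.1 then excludes polynomial time whenever $(1-2\gamma)^t\ge N^{-1/40}$. This proves part 1.

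In part 2, the case $g\ge10\Delta^2$ is Theorem 3.4. If $g=0$, each true arc is omitted independently with probability $\epsilon=1/(1+e^h)$. This prior DAG is obtained from $\epsilon$-erased answers by treating "unknown" as "absent", so Theorem 4.1 applies. ∎
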